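# FROM LAGS TO NORMS: THE OUTPUT BIAS SETS THE PLACEMENT DELAY IN WIDTH-ONE NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A width-one network with activation $f_a(t)=t+a\sin t$ places its hidden unit at a slightly larger output scale than the fixed-scale minimizer does. This delay has been read as a failure to keep up with a moving minimizer. We ask whether the run is instead sitting at the minimizer of a different problem, and prove that it is when $\varepsilon=a-1$ is small. Gradient flow stays within $O(\varepsilon^3)$ of the minimizer at fixed Euclidean norm of the output layer, bias included. The small-step limit of Adam coincides exactly with the minimizer at fixed maximum norm. Neither result assumes that the run starts near a branch or grows slowly. The lag is $\varepsilon^{3/2}$ times an explicit optimizer factor and a constant of the landscape, with no input measured during training. Under small-step Adam it is a step function of the output weight's learning rate. For the standard windows, the law evaluates numerically to $0.19\,\varepsilon^{3/2}$ under gradient flow. The three reported gradient-descent lags are $0.180$, $0.182$ and $0.179$ times $\varepsilon^{3/2}$.

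## 1 INTRODUCTION

A run can miss a threshold because it trails a moving minimizer. It can also miss it because it follows another minimizer. We separate these explanations for the network $N(x)=w_2f_a(w_1x+b_1)+b_2$, trained to distinguish $|x|<1$ from $|x|>1$.

Anonymous (2027), our *source*, minimizes the loss at fixed $|w_2|$ and certifies the scale at which the hidden unit starts to separate the classes. Free training crosses 3–9% later. The source accounts for this lag by a linear-response approximation, which assumes that the run has reached a branch and grows slowly, and which takes the measured growth rate as an input. It proves no tracking statement. Its prediction that the lag is proportional to the output weight's learning rate fails.

Our starting point is that the useful dip of $f_a$ lies at height $m$, an odd multiple of $\pi$. Raising $w_2$ by one without shifting every logit requires moving $b_2$ by $-m$. Most of the motion is therefore in the output bias, which the fixed-scale problem optimizes at no cost. Including the bias in the constraint removes the lag.

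- Every run that beats the affine predictors and grows is captured by a unique branch (Theorem 1). For every sample, an open set of initializations independent of $a$ does so (Proposition 1).
- Captured runs follow a norm-constrained minimizer, up to $O(\varepsilon^3)$ for gradient flow and exactly for small-step Adam (Theorem 2).
- The lag has a closed form (Theorem 3), which accounts for its reported size and its saturation in the output learning rate.

## 2 SETTING AND THE GRADIENT IDENTITY

Let $I\subset(-1,1)$ and $O\subset[-2,2]\setminus[-1,1]$ be compact. Fix a sample of $n$ points, labelled $y_i=0$ in $I$ and $y_i=1$ in $O$, with an inner point and an outer point on each side. No balance or symmetry is required. Write $L$ for the mean logistic loss and $L_{\rm aff}\le\log 2$ for its minimum over affine functions. A network is *placed* if $\min_O N>\max_I N$.

Once $L<L_{\rm aff}$, neither weight can vanish. By oddness we take $s=w_2>0$, and we call the sign of $w_1$ the *orientation*.

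A *run* is an absolutely continuous solution of

$$\dot\theta_j\in-\varphi_j\,\psi(\partial_jL),\tag{1}$$

where $\varphi_j=\varphi>0$ for the output weight and $\varphi_j=1$ otherwise. *Gradient flow* has $\psi(g)=g$. *Sign flow* has $\psi(g)=\operatorname{sign}g$, with $\psi(0)=[-1,1]$. For sign flow we assume that $1/\varphi$ is not an odd multiple of $\pi$. Every small-step limit of full-batch Adam is a sign-flow run, in the sense of Appendix E.

The *winding* $m$ is the odd multiple of $\pi$ nearest to $b_1$. Put $\delta=\varepsilon^{3/2}$ and use the source's dip coordinates:

$$s=A/\delta,\qquad w_1=\sqrt\varepsilon\,p,\qquad b_1=m+\sqrt\varepsilon\,q,\qquad b_2=b-ms.$$

Then $N=A\,h_\varepsilon(px+q)+b$, where $h_\varepsilon(\sigma)=(\sqrt\varepsilon\sigma-a\sin\sqrt\varepsilon\sigma)/\delta$. This function is analytic in $(\sigma,\varepsilon)$, and $h_0=h=-\sigma+\sigma^3/6$. Write

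$$Y=(p,q,b),\qquad \lambda=-L_A,\qquad H=\nabla_Y^2L,\qquad G=\min_Oh_\varepsilon(px+q)-\max_Ih_\varepsilon(px+q).$$

In these coordinates the loss does not depend on $m$. Its gradient in the trained parameters does:

$$\partial_{w_1}L=\frac{L_p}{\sqrt\varepsilon},\qquad \partial_{b_1}L=\frac{L_q}{\sqrt\varepsilon},\qquad \partial_{b_2}L=L_b,\qquad \partial_sL=mL_b-\delta\lambda.\tag{2}$$

For a predictor $N$, set $e_i=(\operatorname{sigmoid}N(x_i)-y_i)/n$ and $E[u]=\sum_ie_iu(x_i)$. The labels and convexity give

$$e_i(x_i^2-1)<0\ \text{ for all } i,\qquad\quad L(\tilde N)\ge L(N)+E[\tilde N-N].\tag{3}$$

Equality on the right requires $\tilde N=N$ on the sample.

## 3 THE GROWING BRANCH

**Lemma 1 (Localization).** *For all sufficiently small $\varepsilon\ge0$:*

*(a) Given $c>0$ and $0<A_0<A_2$, networks with $A\in[A_0,A_2]$ and $L\le L_{\rm aff}-c$ have $Y$ in a compact subset of $\{p\ne0\}$ that is independent of $\varepsilon$.*

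*(b) Placed networks satisfy $L\ge L_{\rm aff}-C_1A$, where $C_1$ depends only on the sample.*

The proof is in Appendix A. The next lemma shows that the only stationary points at which the loss favors growth are minimizers.

**Lemma 2 (Growth implies optimality).** *Let $\varepsilon=0$, $A>0$, $p\ne0$ and $\nabla_YL=0$. Then $\lambda\ne0$. If $\lambda>0$, then $H\succ0$, and the point uniquely minimizes $L$ among networks of its orientation with scale at most $A$. If also $L<L_{\rm aff}$, it continues analytically to every larger $A$, with $\lambda>0$.*

*Proof.* Put $\sigma=px+q$. Stationarity says that $E$ annihilates $1$, $h'(\sigma)$ and $\sigma h'(\sigma)$. These span the polynomials of degree at most three that take equal values at $\sigma=\pm\sqrt2$. Since $E[h]=-\lambda$, every $u$ of degree at most three satisfies

$$E[u]=-\frac\lambda D\Big(u|_{\sigma=-\sqrt2}-u|_{\sigma=\sqrt2}\Big),\qquad D=h(-\sqrt2)-h(\sqrt2)=\frac{4\sqrt2}3.\tag{4}$$

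Taking $u=x^2-1$ shows that $\lambda\ne0$.

Suppose $\lambda>0$. A competitor drops by at most $AD$ between these two inputs, with equality only if it has the same $A,p,q$. Equations (3) and (4) therefore give unique minimality.

Varying $\sigma$ by $\alpha+\gamma\sigma$ and $b$ by $\beta$ gives the second variation

$$\sum_iW_i\big(\beta+Ah'(\sigma_i)(\alpha+\gamma\sigma_i)\big)^2+A\,E[\sigma(\alpha+\gamma\sigma)^2],\qquad W_i>0.$$

By (4) the last term is $\tfrac32A\lambda(\alpha^2+2\gamma^2)$, so $H\succ0$. The implicit function theorem continues the point locally, and the loss decreases as $A$ grows. Lemma 1(a) prevents escape at finite $A$, and $\lambda$ cannot reach zero. □

In each orientation, call this curve the *branch* $Y_0(A)$. On compact intervals it persists as a stationary curve $Y_\varepsilon(A)$. For small $\varepsilon$, this curve is the fixed-scale minimizer in its orientation: Lemmas 1 and 2 force minimizers to converge to $Y_0(A)$, where the loss is strongly convex in $Y$.

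## 4 TRAINING FOLLOWS A NORM-CONSTRAINED MINIMIZER

Table 1: The optimizer factor $k$, growth rate $\omega$ and output-layer norm.

| Dynamics | $k$ | $\omega$ | $\Vert(s,b_2)\Vert$ |
|---|---|---|---|
| Gradient flow | $\dfrac{\varphi m}{1+\varphi m^2}$ | $\dfrac{\varphi\delta\lambda}{1+\varphi m^2}$ | $\sqrt{s^2/\varphi+b_2^2}$ |
| Sign flow, $\varphi\lvert m\rvert>1$ | $1/m$ | $1/\lvert m\rvert$ | $\max(\lvert s\rvert/\varphi,\lvert b_2\rvert)$ |
| Sign flow, $\varphi\lvert m\rvert<1$ | $0$ | $\varphi$ | $\max(\lvert s\rvert/\varphi,\lvert b_2\rvert)$ |

**Theorem 1 (Capture).** *Fix the sample, $\varphi$, a winding $m$, $c>0$ and $0<A_0<A_1<A_2$. Let $\varepsilon>0$ be sufficiently small. Suppose a run starts with $A\le A_0$ and $L\le L_{\rm aff}-c$, and first reaches $A_1$ with winding $m$. Then $A$ increases strictly from $A_1$ to $A_2$, and during this passage*

$$Y=Y_\varepsilon(A)+k\delta\lambda H^{-1}e_b+O(\delta^2),\qquad \dot s=\omega\,(1+O(\delta)).\tag{5}$$

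*Here $e_b=(0,0,1)^\top$, $\lambda$ and $H$ are evaluated on the branch, and the bounds are uniform over runs.*

The proof is in Appendix B. The passage takes time of order $\varepsilon^{-3}$ under gradient flow and $\varepsilon^{-3/2}$ under sign flow. The scale $A_1$ may be arbitrarily small, and it is reached from initializations that do not depend on $a$ (Appendix D).

**Proposition 1 (Reachability).** *For every sample and winding $m$ there are $c,A_1>0$ and a nonempty bounded open set $\mathcal U\subset\mathbb R^4$ with the following property. For all sufficiently small $\varepsilon>0$, every run from $\mathcal U$ has $L\le L_{\rm aff}-c$ and reaches $A_1$ without changing its winding from $m$.*

In particular, the branch exists for all $A>0$ in at least one orientation. For symmetric samples it exists in both and is the global fixed-scale minimizer.

The displacement in (5) is also the displacement of a static minimizer (Appendix C).

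**Theorem 2 (The path that training follows).** *At any time in the passage of Theorem 1, minimize $L$ over the networks that have the run's orientation and winding, scale at least $A_0$, and $\|(s,b_2)\|$ no larger than the run's. The minimum is attained. Under gradient flow, every minimizer is within $O(\varepsilon^3)$ of the run in the coordinates $(A,Y)$. Under sign flow, the run is the unique minimizer.*

With equal learning rates the maximum norm is $|b_2|$. Small-step Adam then minimizes the loss exactly at fixed output *bias*, with the output weight free.

## 5 THE LAG LAW

Call $A^*$ a *regular switch* if $G$ has a simple zero there along $Y_0$, and one pair of inputs realizes $G$ for all nearby $(p,q,\varepsilon)$. The zero persists along $Y_\varepsilon$ at $A^*_\varepsilon=A^*+O(\varepsilon)$. The fixed-scale threshold is $s^*=A^*_\varepsilon/\delta$.

**Theorem 3 (Closed-form lag).** *In Theorem 1, let $A^*\in(A_1,A_2)$ be a regular switch. The run's gap changes sign near $A^*$, and every such zero occurs at a scale $s_c$ with*

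$$\frac{s_c-s^*}{s^*}=-k\,\Gamma_\varepsilon\,\varepsilon^{3/2}+O(\varepsilon^3),\qquad \Gamma_\varepsilon=\frac{\lambda}{A}\,\frac{\nabla G^\top H^{-1}e_b}{\nabla G^\top Y_\varepsilon'}\bigg|_{A=A^*_\varepsilon}=\Gamma_0+O(\varepsilon).\tag{6}$$

*Suppose also that $G<0$ on the branch below $A^*$, and fix $M,c>0$. Consider runs of this orientation that start with $s\le M$ and $L\le L_{\rm aff}-c$, and that keep $|b_1|\le M$ until placed. For small $\varepsilon$, each is either never placed or first placed at a scale satisfying (6).*

*Proof.* By (5), near $A^*$ the run's gap is

$$G(Y_\varepsilon(A))+k\delta\lambda\nabla G^\top H^{-1}e_b+O(\delta^2).$$

The first term has a simple zero at $A^*_\varepsilon$. Hence the sum changes sign, its zeros lie within $O(\delta)$ of $A^*_\varepsilon$, and Taylor expansion gives (6).

For the second claim, choose $A_1<\min(A^*,c/C_1)$. By Lemma 1(b), a run must pass $A_1$ before it is placed. Only finitely many windings are possible, so Theorem 1 applies. By (5), the gap then stays negative until $A$ is near $A^*$. □

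Appendix F gives a sample with a regular switch and $\Gamma_0\ne0$, so the exponent $3/2$ is sharp. The law has three consequences.

**Output learning rate.** Raising $\varphi$ saturates the lag, since $|k|\le1/|m|$. Under sign flow the lag is exactly zero for $\varphi<1/|m|$ and independent of $\varphi$ above that value, by Theorem 2.

**Winding.** Opposite windings represent the same functions and have opposite leading lags. One of them crosses early.

**Centering.** Subtracting $m$ from the activation changes neither the function class nor the fixed-scale landscape. It replaces $m$ by zero in (2), and the same proofs give $k=0$. The lag falls to $O(\varepsilon^3)$ under gradient flow and to zero under sign flow.

### 5.1 Comparison with the reported crossings

For its population objective, the source certifies a regular switch at $A^*\approx0.68545$. It lies near $(p,q)=(1.6686,1.3697)$ and has $\nabla G^\top Y_0'\in[1.666,1.705]$ (its Appendix F).

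We evaluated (6) there with three-point Gauss rules on the two outer windows and the two halves of the inner window. This gives

$$b\approx-0.614,\qquad\lambda\approx0.215,\qquad\nabla G^\top H^{-1}e_b\approx3.51,\qquad\nabla G^\top Y_0'\approx1.68,$$

so $\Gamma_0\approx0.656$. These values are not certified. The source's runs have $b_1\in(-\pi,\pi]$, which with $q>0$ means $m=-\pi$. At $\varphi=1$ the leading lag is about $0.19\,\varepsilon^{3/2}$ for gradient flow and $0.21\,\varepsilon^{3/2}$ for sign flow.

Table 2: Median lags from the source's Tables 2, 24 and 28. The last column has no fitted constant and no measured growth rate or preconditioner.

| Optimizer | $a$ | Observed | Observed$/\varepsilon^{3/2}$ | Leading term of (6) |
|---|---|---|---|---|
| Gradient descent | 1.30 | 0.0295 | 0.180 | 0.031 |
| Gradient descent | 1.50 | 0.0643 | 0.182 | 0.067 |
| Gradient descent | 1.65 | 0.094 | 0.179 | 0.099 |
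| Adam | 1.30 | 0.0311 | 0.189 | 0.034 |
| Adam | 1.45 | 0.0532 | 0.176 | 0.063 |
| Adam | 1.50 | 0.0656 | 0.186 | 0.074 |
| Adam | 1.60 | 0.0809 | 0.174 | 0.097 |
| Adam | 1.65 | 0.094 | 0.179 | 0.109 |

The leading term is 4–6% high for gradient descent and 10–20% high for Adam.

The source also runs Adam with $\varphi=0.25,0.5,1,2$ from initialization. At $a=1.30$ the lags are $0.0047$, $0.0266$, $0.0311$ and $0.0312$. Its proportionality prediction failed on these data. They show a plateau and a collapse on either side of $\varphi=1/\pi\approx0.32$, where Theorem 3 places the step.

## 6 RELATED WORK

The model, the dip coordinates and the lag measurements are due to Anonymous (2027). That paper also notes that the trained bias makes its lag coefficient depend on the winding, and it observes early crossings in forced ramps. Our results are consistent with its linear-response formula. They prove capture and slow growth near $a=1$, remove the measured inputs, and identify the minimizer on which the run lies.

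For linear classifiers, gradient descent and the regularization path share a limiting direction (Ji et al., 2020). At finite times, Suggala et al. (2018) compare them under strong convexity, and Wu et al. (2025) bound their relative distance by $1/\sqrt2$ for smooth convex losses. Berthier (2025) relates averaged trajectories of diagonal linear networks to the lasso path. Maximum-norm geometry is known to govern the limits of Adam, AdamW and sign descent (Zhang et al., 2024; Xie & Li, 2024; Tsilivis et al., 2024). Norms on a subset of the parameters govern quasi-homogeneous margins (Kunin et al., 2023). Theorem 2 concerns a nonconvex network while its feature is still changing, before the data are separated, and has vanishing or zero error.

The local part of Theorem 1 is a slow-manifold estimate in the tradition of Fenichel (1979). Marion & Berthier (2023) impose a separation of timescales through the learning rates. Here the activation produces it. The $\ell_1$ Lyapunov argument for finite-time arrival comes from sliding-mode control (Utkin, 1992). Uncentered features are long known to affect conditioning (LeCun et al., 1991), and Peng et al. (2026) study activation offsets experimentally.

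## 7 METHODOLOGY AND LIMITATIONS

The proofs use none of the source's certificates, which enter only in Section 5.1. That comparison was made with the measurements in view, and we ran no new experiments.

The theorems hold for a fixed sample and for $\varepsilon$ below a threshold that we do not compute. They are not proved at the activation values of Table 2. They do not predict which winding a random initialization selects, or whether it starts to grow. Regularity of the switch is a hypothesis of Theorem 3. The source certifies it for its population objective, but does not certify that this switch is the first.

The Adam statements take the step size to zero at fixed $a$. At the source's step size, the second-moment memory is a substantial fraction of the run. Lowering $\varphi$ to $0.25$ late in those runs reduces the lag by only 11–14%, which our memoryless limit does not describe.

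## A PROOF OF LOCALIZATION

Reflecting the sample if necessary, take $w=w_1>0$. The largest drop of $f_a$ is $2(\sqrt{a^2-1}-\arccos(1/a))\sim D\delta$, and $D<2$. Thus, for small $\varepsilon$,

$$N(x)-N(x')\le2A\qquad\text{for all real }x<x'.\tag{7}$$

Let $x_L$ be a left outer sample point, $x_I$ an inner one, and $J=[x_L,x_I]$. Since $|f_a(t)-t|\le a$,

$$N(x_I)-N(x_L)\ge s(w|J|-2a).\tag{8}$$

The network solves $N''''+w^2N''=0$. No nonzero solution vanishes on $J$, even when $w=0$. By compactness, the supremum of a solution on $J$ controls its $C^3$ norm on $[-2,2]$, uniformly for bounded $w$.

**Part (b).** Placement gives $N(x_I)<N(x_L)$, so (8) bounds $w$. By (7), $|N-N(x_L)|\le2A$ on $J$. Hence $N$ is within $C_1A$ of a constant on $[-2,2]$. The loss is 1-Lipschitz in the logits, which proves the claim.

**Part (a).** The loss bound gives $N(x_L)\ge-n\log2$ and $N(x_I)\le n\log2$. Then (8) bounds $w$, and (7) bounds $N$ on $J$. So $N$ is bounded in $C^3[-2,2]$. With $t=b_1-m\in[-\pi,\pi]$,

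$$N'''+w^2N'=Ap^3,\qquad N'(0)=Ap\,(1-a\cos t)/\varepsilon.$$

The first identity bounds $p$.

Suppose $p\to0$ along a sequence with $\varepsilon\to0$. A subsequence of the networks converges, locally uniformly on $\mathbb R$, to a polynomial with zero third derivative. By (7) this polynomial is affine, contradicting $L\le L_{\rm aff}-c$. So $p$ is bounded away from zero.

The second identity now gives $1-\cos t=O(\varepsilon)$, which bounds $q$. Finally, $N(0)$ bounds $b$. For $\varepsilon=0$, the same arguments apply with $w=0$ in the differential equation and $N'(0)=Ap\,h'(q)$. □

## B PROOF OF CAPTURE

Let $t_1$ be the first time at which $A=A_1$, and let $t_0$ be the last earlier time at which $A=A_0$. We follow the run from $t_0$ until $A$ next leaves $(A_0,A_2)$. The loss is nonincreasing, so Lemma 1 keeps $Y$ bounded and the winding constant. By (2), $\dot A=O(\delta)$. All constants below are independent of $\varepsilon$, and differential statements hold almost everywhere.

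Let $\mathcal Q$ be the set of $(A,Y)$ with the run's orientation, $A\in[A_0,A_2]$, and limiting ($\varepsilon=0$) loss at most $L_{\rm aff}-c/2$. It is compact and contains the run. Let $\mathcal S$ be the part of the branch $Y_0$ in $\mathcal Q$. By Lemma 2, $\mathcal S$ is empty or a compact arc ending at $A_2$, and every other limiting stationary point in $\mathcal Q$ has $\lambda<0$.

**Step 1: the scale cannot grow away from the branch.** Fix an open neighborhood $U$ of $\mathcal S$, empty if $\mathcal S$ is empty. By compactness there is $c_1>0$ such that, for small $\varepsilon$, each point of $\mathcal Q\setminus U$ has $\lambda<0$ or $|\nabla_YL|\ge c_1$.

Put $\zeta=s/\varphi-\psi(m)b_2$. Both choices of $\psi$ are multiplicative, so (1) and (2) give

$$\dot\zeta\in\psi(mL_b)-\psi(mL_b-\delta\lambda).$$

If $\lambda<0$, monotonicity of $\psi$ gives $\dot\zeta\le0$. If $|\nabla_YL|\ge c_1$, then $-\dot L\ge\min(c_1,c_1^2)$, while $\dot\zeta$ is bounded. In both cases $\dot\zeta\le-C\dot L$.

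Thus $\zeta$ rises by at most $C\log2$ before the run enters $U$. Since

$$\delta\zeta=\big(1/\varphi+m\psi(m)\big)A-\psi(m)\,\delta b,\qquad m\psi(m)>0,$$

we have $A\le A_0+O(\delta)$ until then. The run reaches $A_1$, so $\mathcal S$ is nonempty and the run enters $U$.

**Step 2: the run stays near the branch.** Choose a tube $|Y-Y_\varepsilon(A)|\le\rho$ around a slight extension of the arc, on which $H$ and $\lambda$ are uniformly positive. In the tube, the excess loss $L(A,Y)-L(A,Y_\varepsilon(A))$ is comparable to $|Y-Y_\varepsilon(A)|^2$. Its time derivative is $\dot L+O(\delta)$.

For small $\varepsilon$, this derivative is negative on any fixed positive level set of the excess loss, because $|\nabla_YL|$ is bounded below there. If $U$ is small enough, the run therefore never reaches the side of the tube. Nor does it pass the lower end of the arc, where either $A=A_0$ or all losses in this orientation exceed $L_{\rm aff}-c$.

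**Step 3: the gradients balance.** Let $\Psi(g)=g^2/2$ for gradient flow and $\Psi(g)=|g|$ for sign flow. With $\lambda$ and $\omega$ evaluated at the current point, define

$$F(\beta)=\Psi(\beta)+\varphi\Psi(m\beta-\delta\lambda).$$

In each row of Table 1, direct calculation shows that $F$ has the unique minimizer $k\delta\lambda$, and that $\partial_\lambda\min F=\delta\omega$. Also $\dot b=\dot b_2+m\dot s\in-\partial F(L_b)$. Set

$$V=\sum_j\varphi_j\Psi(\partial_jL)-\min F=\Psi(\partial_{w_1}L)+\Psi(\partial_{b_1}L)+F(L_b)-\min F\ \ge0.$$

With $g_j=\partial_jL$, we have $\frac{d}{dt}\varphi_j\Psi(g_j)=-\dot\theta_j\dot g_j$. For sign flow this uses $\dot g_j=0$ almost everywhere on $\{g_j=0\}$. The coordinates $X=(A,Y)$ are affine in $\theta$, so

$$\dot V=-\dot X^\top\nabla_X^2L\,\dot X-\delta\omega\dot\lambda.$$

Gradient flow has $\dot s=\omega+k\dot b$, and sign flow has $|\dot s|\le\varphi$. In both cases $|\dot A|\le C\delta(\omega+|\dot Y|)$. Using positivity of $H$, the bound $|\dot\lambda|\le C|\dot X|$ and Young's inequality, we obtain

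$$\dot V\le-c_2|\dot Y|^2+C\delta^2\omega^2.\tag{9}$$

*Gradient flow.* Here

$$V=\frac\varepsilon2(\dot p^2+\dot q^2)+\frac{\dot b^2}{2(1+\varphi m^2)}\le|\dot Y|^2,$$

and $\omega=O(\delta)$. Hence $\dot V\le-c_2V+C\delta^4$. On entry $V=O(1/\varepsilon)$, so $V=O(\delta^4)$ after time $O(\log(1/\varepsilon))$.

*Sign flow.* If $V>0$, there are two cases. Either a hidden gradient is nonzero, and then $|\dot Y|\ge\varepsilon^{-1/2}$. Or $L_b$ does not minimize the piecewise linear function $F$, and then $|\dot b|\ge|1-\varphi|m||$. By (9), $\dot V\le-c_3<0$ whenever $V>0$. On entry $V=O(\varepsilon^{-1/2})$, so $V$ reaches zero in time $O(\varepsilon^{-1/2})$ and stays there.

In both cases $A$ moves by $O(\varepsilon)$ during this transient, which therefore ends before $t_1$. From then on,

$$\nabla_YL=k\delta\lambda\,e_b+O(\delta^2),\qquad\text{with no remainder for sign flow.}\tag{10}$$

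**Step 4: conclusion.** Positivity of $H$ and (10) give $Y-Y_\varepsilon(A)=O(\delta)$. Expanding (10) about the branch gives the first half of (5).

For gradient flow, $\dot b=O(\delta^2)$, so $\dot s=\omega(1+O(\delta))$.

For sign flow, the implicit function theorem makes (10) a curve over $A$ with bounded slope, so $\dot b=O(\delta)$. If $k=0$, then $\partial_sL<0$ and $\dot s=\varphi$. If $k=1/m$, then $\dot b_2=-\operatorname{sign}m$ and $\dot s=1/|m|+O(\delta)$.

In every case $A$ increases to $A_2$. □

## C PROOF OF THEOREM 2

Consider an admissible $(A^\circ,Y^\circ)$ whose loss is at most the run's. The norm constraint bounds $A^\circ$, so Lemma 1 confines $Y^\circ$ to a compact set. In particular, the minimum is attained. Moreover,

$$\delta\|(s,b_2)\|=\|(A,\delta b-mA)\|=A\|(1,m)\|+O(\delta),\tag{11}$$

so $A^\circ\le A+O(\delta)$.

Along any sequence with $\varepsilon\to0$, pass to a subsequence on which both points converge. The run converges to a branch point. The competitor's limit has no larger scale and no larger loss, so by Lemma 2 the two limits coincide. Hence, for small $\varepsilon$, every minimizer lies in the tube of Appendix B, close to the run, and only the norm constraint can be active. That constraint is active, because $\lambda>0$ excludes a critical point.

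The norm is differentiable there, since $b_2/s=-m+O(\delta)$ and, for the maximum norm, $\varphi|m|\ne1$. The Lagrange conditions are $L_p=L_q=0$, together with:

- $sL_b/\varphi=b_2(mL_b-\delta\lambda)$, for the Euclidean norm;
- $mL_b=\delta\lambda$, for the maximum norm with $\varphi|m|>1$;
- $L_b=0$, for the maximum norm with $\varphi|m|<1$.

In each case the minimizer satisfies (10), with no remainder for the maximum norm.

The map $Y\mapsto\nabla_YL-k\delta\lambda e_b$ has derivative $H+O(\delta)$, so it is uniformly strongly monotone on cross-sections of the tube. Therefore

$$|Y-Y^\circ|\le C|A-A^\circ|+O(\delta^2),$$

again with no remainder for sign flow. The middle expression in (11) has $A$-derivative bounded below and $b$-derivative $O(\delta)$. Equality of the two norms thus gives $|A-A^\circ|\le C\delta|b-b^\circ|$. Combining these two bounds proves both claims. □

## D REACHING THE BRANCH FROM A FIXED INITIALIZATION

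**The best monotone cubic.** Reflect the sample if necessary, so that the best affine predictor is nondecreasing. Its residuals satisfy $E[1]=E[x]=0$, and $E[x^2]<0$ by (3). Adding a small positive multiple of $(x+d)^3$, with $d$ large, therefore lowers the loss.

Nondecreasing polynomials with $L\le\log2$ are bounded on the interval $J$ of Appendix A. So there is a best nondecreasing polynomial $N_0$ of degree at most three, and $L(N_0)<L_{\rm aff}$. It has degree three. Its derivative vanishes somewhere, since otherwise its residual functional would annihilate all cubics, contrary to (3).

Hence $N_0=b+\sigma^3/6$, with $\sigma=Px+Q$ and $P>0$. Optimality and (3) give

$$E[1]=E[\sigma^2]=E[\sigma^3]=0,\qquad E[\sigma]>0.$$

On cubics, $E$ is thus a positive multiple of the derivative at $\sigma=0$. By (3), $Z_0=(P,Q,b)$ is the strict minimizer among predictors of this form with $P>0$.

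**The fifth moment is negative.** Put $d=Q/P$ and $u=x+d$. Since $E[x^2-1]=-2d\,E[u]$, we have $d>0$. Let $v=(1-d^2)/(2d)$ and

$$B=(u-v)^2(u+2d+2v)+v^2(v+2d)=u^3+2du^2-v(3v+4d)(u-v).$$

The product $(x^2-1)B=(u^2-2du+d^2-1)B$ is a monic quintic in $u$ with no $u^4$ term and no linear term. Hence $E[u^5]=E[(x^2-1)B]$.

On the sample,

$$u+2d+2v=x+2d+1/d\ge2\sqrt2-2>0,\qquad v+2d=\frac{1+3d^2}{2d}>0.$$

So $B\ge0$ there, and $B$ vanishes at no more than one input. By (3), $E[\sigma^5]<0$.

**A region with one exit.** Set $\tau=s^{-2/3}$ and $\mu=\varepsilon s^{2/3}=A^{2/3}$. Write $w_1=\sqrt\tau P$, $b_1=m+\sqrt\tau Q$ and $Z=(P,Q,b)$. The network is analytic in $(Z,\mu,\tau)$, with

$$N=b+\sigma^3/6-\mu\sigma-\tau\sigma^5/120+O(\mu\tau+\tau^2).$$

At $(Z_0,0,0)$ we therefore have $\partial_\mu L<0<\partial_\tau L$.

Choose a closed ball $\mathcal B$ about $Z_0$, and then $\mu_0,\tau_0>0$, so that on $\mathcal B\times[0,\mu_0]\times[0,\tau_0]$:

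- both derivatives keep their signs;
- the winding is $m$, and $L\le L_{\rm aff}-c$ for some $c>0$;
- $L\ge L(N_0)+c'$ whenever $Z\in\partial\mathcal B$, for some $c'>0$.

For fixed $\varepsilon$, this box describes a compact set of networks. It contains no critical point, because raising $s$ at fixed $Z$ raises $\mu$ and lowers $\tau$. The loss thus decreases there at a rate bounded below, and every run leaves the set.

On the face $\tau=\tau_0$ we have $\mu=\varepsilon/\tau_0\to0$. Since $\partial_\tau L>0$, after decreasing $c'$ we have $L\ge L(N_0)+c'$ on that face too, for all small $\varepsilon$.

Let $\mathcal U$ be a small neighborhood of the network with $Z=Z_0$ and a large fixed $s$. For small $\varepsilon$, its loss is below $L(N_0)+c'$. Runs from $\mathcal U$ can then leave only through $\mu=\mu_0$. This proves Proposition 1 with $A_1=\mu_0^{3/2}$. □

## E THE SMALL-STEP LIMIT OF ADAM

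Ma et al. (2021) take this limit with a fixed stabilizer. The averaging argument of Xie & Li (2024), which we repeat, allows the stabilizer to be much smaller than the step.

**Lemma 3.** *Run full-batch Adam from a fixed point with zero moments, fixed $\beta_1\le\beta_2<1$, rates $\eta\varphi_j$ and stabilizer $\nu>0$. Assign time $\eta$ to each step. If $\eta,\nu\to0$ and $\eta\log(1/\nu)\to0$, the interpolated iterates are precompact on bounded time intervals, and every limit is a sign-flow run.*

*Proof.* Fix a coordinate, with gradients $g_t$ and moments $M_t,v_t$, all zero for $t\le0$. Put $z_t=v_t+\nu^2$. The normalized step is at most $|M_t|/((1-\beta_1^t)\sqrt{z_t})$. By Jensen's inequality,

$$M_t^2\le(1-\beta_1)\sum_{i\ge0}\beta_1^ig_{t-i}^2\le\frac{1-\beta_1}{1-\beta_2}\,v_t.$$

So the paths are uniformly Lipschitz, and the gradients are bounded on bounded time intervals.

Substitute $g_t^2=(v_t-\beta_2v_{t-1})/(1-\beta_2)$ in the middle expression, and use $1-x\le-\log x$. This gives

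$$\frac{M_t^2}{z_t}\le1+\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\sum_{i\ge1}\beta_1^{i-1}\log\frac{z_t}{z_{t-i}}.$$

Over any $\ell$ consecutive steps the logarithms telescope, so the total is at most $\ell+O(\log(1/\nu))$. Bias correction adds $O(1)$. By Cauchy–Schwarz, every limit satisfies $|\dot\theta_j|\le\varphi_j$.

Near a positive time at which the limit has $\partial_jL\ne0$, the corrected moments converge uniformly to $\partial_jL$ and $(\partial_jL)^2$. The limiting velocity there is $-\varphi_j\operatorname{sign}\partial_jL$. □

## F A SAMPLE WITH A NONZERO LAG CONSTANT

Take the inputs $-2,0,0,2$, with $I=\{0\}$ and $O=\{\pm2\}$, and let $\varepsilon=0$. Write $(\sigma_1,\sigma_2,\sigma_3)=(q-d,q,q+d)$, where $d=2p$. Let $h_i'=h'(\sigma_i)$, and let $S_i$ be the predicted probabilities. The conditions $L_p=L_q=0$ read

$$(1-S_1)h_1'=S_2h_2'=(1-S_3)h_3'.\tag{12}$$

Given (12), the condition $L_b=0$ becomes

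$$1/h_1'-2/h_2'+1/h_3'=0,\tag{13}$$

that is, $d^2=3q^2+2$. The equation $h(\sigma_1)=h(\sigma_2)$ is $3q^2-3qd+d^2=6$.

These two equations have a positive solution with $q/d=(3+\sqrt{105})/24$. It gives $\sigma\approx(-2.16,2.66,7.48)$ and $h'\approx(1.33,2.54,27.0)$. Then (12) holds with $S_1=S_2\approx0.344$ and $S_3\approx0.968$. Since $h(\sigma_3)>h(\sigma_1)$, some $A>0$ and $b$ realize these probabilities. Also $\lambda=-e_3(h(\sigma_3)-h(\sigma_1))>0$ and $L\approx0.49<\log2=L_{\rm aff}$. This is a branch point with $G=0$.

Consider a first-order variation, denoted by dots, that preserves (12) and $G=0$. Put $\xi=h_1'\dot\sigma_1=h_2'\dot\sigma_2$. By (13), $h_3'\dot\sigma_3=\xi$ as well. The logit variations are $z_1=z_2=z$ and $z_3=z+\dot A\,(h(\sigma_3)-h(\sigma_1))$. With $r_i=\sigma_i/h_i'^2$, logarithmic differentiation of (12) gives

$$z=\xi(r_1-r_2),\qquad S_3z_3-S_1z=\xi(r_3-r_1),\qquad r_1<0<r_2,r_3.\tag{14}$$

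Suppose the branch tangent were such a variation. It also preserves (13), so $\xi\,(r_1/h_1'-2r_2/h_2'+r_3/h_3')=0$. The bracket is below $-1$, so $\xi=0$. Then (14) gives $\dot A=0$, a contradiction. The switch is therefore regular.

Suppose $H^{-1}e_b$, which preserves (12) and has $\dot A=0$, were such a variation. Then $z_3=z$. The first equation in (14) gives $z$ the sign of $-\xi$, and the second gives it the sign of $\xi$. So the variation vanishes, again a contradiction. Hence $\nabla G^\top H^{-1}e_b\ne0$, and $\Gamma_0\ne0$. □
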